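# On the number of convolutions needed for majority choice

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vector discrete problems with $n$ criteria on a $K$-point scale are considered, where $n$ is fixed and $K$ is large. We ask how many strictly increasing convolutions must be chosen in advance so that every majority efficient solution of every such problem minimizes one of them. For linear convolutions of transformed criteria, this number has order $K^{n-1}$. For arbitrary convolutions, it lies between $K^{n-2\sqrt{3n}}$ and $K^{n-\sqrt n/2}$. If only strict majority winners are sought, its order is $K^{\lceil n/2\rceil-1}$.

## 1 Introduction

To scalarize a vector problem is to replace it by a family of problems with one objective, a convolution of the criteria. In the discrete case the linear convolution may miss efficient solutions, but this defect disappears after a suitable transformation of the criteria. For the Pareto set this was shown by Burkard, Keiding, Krarup and Pruzan [1] and by Emelichev and Yanushkevich [2]. For majority efficient solutions (weak Condorcet winners) it was shown by Emelichev and Pashkevich [3].

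The weights in [3] are computed from the very solution that is to be found. With $n$ criteria on a $K$-point scale, about $nK^{n-1}$ weight vectors arise in this way. This suggests a question that does not seem to have been considered: *how many scalar problems must be fixed, before the feasible set is known, to be sure of finding all majority efficient solutions?*

We answer it for fixed $n$ and large $K$. Among linear convolutions of transformed criteria, the family from [3] has the best possible order $K^{n-1}$. Nonlinear convolutions do better, although they give no such gain for the Pareto set: the number needed is $K^{n-\Theta(\sqrt n)}$. For strict majority winners it is $\Theta(K^{\lceil n/2\rceil-1})$.

The last two answers rest on two extremal results about the grid $\{0,\dots,K-1\}^n$.

- The longest sequence in which every vector beats all later ones by a majority has length $K^{\Theta(\sqrt n)}$.
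- The largest set without a majority cycle has $\Theta(K^{\lfloor n/2\rfloor+1})$ points.

The closest earlier work concerns the sequences of Loh [4] and Gowers and Long [5], in which a prescribed number of coordinates must increase between any two terms. Here the increasing coordinates need only outnumber the decreasing ones, and ties play a decisive part. For $n=3$, the upper bound in the second result is due to Gowers and Long [5, Lemma 2.2]. For general $n\ge3$, the extension of the Marcus–Tardos theorem [6] by Klazar and Marcus [7] gives $O(K^{n-1})$. Other borrowed ideas are credited where they are used.

## 2 Basic concepts

Let $n\ge2$, $K\ge2$, $N_n=\{1,\dots,n\}$, and

$$Q=\{0,1,\dots,K-1\}^n,\qquad Q^+=\{1,\dots,K-1\}^n.$$

A *problem* is a nonempty set $Y\subseteq Q$, and all criteria are minimized. Inequalities between vectors are componentwise. The *margin* of $y$ over $z$ is

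$$\omega(y,z)=\sum_{i=1}^n\operatorname{sign}(z_i-y_i).$$

The sets of *majority efficient solutions* [3] and of *strict winners* are

$$M^n(Y)=\{y\in Y:\ \omega(y,z)\ge0\ \text{ for all } z\in Y\},$$

$$W^n(Y)=\{y\in Y:\ \omega(y,z)>0\ \text{ for all } z\in Y\setminus\{y\}\}.$$

A *convolution* is a function $f:Q\to\mathbf R$ that is strictly increasing in each variable. We call it *linear* if $f(y)=\sum_i g_i(y_i)$. Thus a linear convolution may use any positive weights and any increasing transformations of the criteria.

A family $\mathcal F$ of convolutions is *universal* if

$$M^n(Y)\subseteq\bigcup_{f\in\mathcal F}\arg\min\{f(y):y\in Y\}\quad\text{for every problem }Y. \tag{1}$$

Let $\nu(n,K)$ be the least size of a universal family, and let $\nu_{\rm lin}(n,K)$ be the least size of one consisting of linear convolutions. Define $\nu_{\rm str}(n,K)$ like $\nu(n,K)$, with $W^n$ in place of $M^n$ in (1). Clearly $\nu_{\rm str}\le\nu\le\nu_{\rm lin}$.

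A set of vectors is a *chain* if it can be listed as $y^1,\dots,y^\ell$ with $\omega(y^a,y^b)\ge1$ for all $a<b$. Let $\ell(n,K)$ be the greatest size of a chain in $Q$.

A set is *acyclic* if the relation $\omega(y,z)>0$ has no cycle on it. Equivalently, each of its nonempty subsets has a majority efficient solution.

Let $\chi(n,K)$ and $\chi_{\rm str}(n,K)$ be the least numbers of chains and of acyclic sets, respectively, that cover $Q$. Constants in estimates with $K\to\infty$ may depend on $n$.

## 3 Universality criterion

We treat both kinds of solutions together. Put $\theta=0$ for $M^n$ and $\theta=1$ for $W^n$. Write $y\to z$ if $y\ne z$ and $\omega(y,z)\ge\theta$. The sets with no cycle of this relation are the chains when $\theta=0$, and the acyclic sets when $\theta=1$.

The vector $y$ is a solution of the required kind in the problem

$$Y_y=\{y\}\cup\{z\in Q:\ y\to z\},$$

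and $Y_y$ contains every other problem with this property. Say that $f$ *serves* $y$ if $y$ minimizes $f$ on $Y_y$. A family is universal for the chosen kind of solutions exactly when every $y\in Q$ is served by one of its members.

**Lemma 1.** *If a convolution $f$ serves $y$, and $y\to z$ with $z\in Q^+$, then $f(y)<f(z)$.*

**Proof.** If $z\ge y$, this follows from monotonicity. Otherwise $z_i<y_i$ for some $i$. Decreasing $z_i$ by one gives $z'\in Q$ with $y\to z'$. Hence $f(y)\le f(z')<f(z)$. ∎

**Theorem 1.** *The following inequalities hold:*

$$\chi(n,K-1)\le\nu(n,K)\le\chi(n,K),\qquad \chi_{\rm str}(n,K-1)\le\nu_{\rm str}(n,K)\le\chi_{\rm str}(n,K).$$

**Proof.** By Lemma 1, the points of $Q^+$ served by one convolution contain no cycle of $\to$. This gives the lower bounds.

Conversely, let $Z\subseteq Q$ contain no such cycle. Form a digraph on $Q$ with two kinds of arcs: the pairs $y\to z$ with $y\in Z$, and the pairs $(z,z')$ with $z\le z'$, $z\ne z'$.

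Suppose that this digraph has a cycle. It must use an arc of the first kind. Let $y^1,\dots,y^s\in Z$ be the tails of such arcs, in cyclic order. For each $j$ there is a $z$ with $y^j\to z\le y^{j+1}$. Therefore $\omega(y^j,y^{j+1})\ge\theta$. Moreover $y^{j+1}\ne y^j$, since otherwise $\omega(y^j,z)<0$. We obtain a cycle in $Z$, a contradiction.

Hence $Q$ can be numbered so that the numbers increase along all arcs. This numbering is a convolution that serves every point of $Z$, which gives the upper bounds. ∎

In the families just constructed, each required solution is the unique minimizer of some member.

**Example 1.** Let $n=3$. The $2K-1$ convolutions

$$f_c(z)=2K^2\max\{z_1,z_2+c\}+2Kz_3+z_1+z_2,\qquad c\in\mathbf Z,\ |c|<K,$$

form a universal family. Indeed, let $c=y_1-y_2$, $z\ne y$ and $\omega(y,z)\ge0$. If $z_1>y_1$ or $z_2>y_2$, then the maximum is larger at $z$ than at $y$. Otherwise the two maxima are equal and $z_3>y_3$. In both cases $f_c(y)<f_c(z)$.

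**Remark 1.** For $n,K\ge3$, at least $\chi(n,K-2)$ convolutions are needed even if (1) is required only when $|M^n(Y)|=1$. Thus finding one solution is essentially as hard as finding all of them.

By Lemma 1, it suffices to check that $M^n(Y_y)=\{y\}$ for $\theta=0$ and $y\in\{1,\dots,K-2\}^n$. Any other solution $z$ would satisfy $\omega(y,z)=0$. Let $D=\{i:z_i<y_i\}$, and obtain $x$ from $y$ by adding one to the coordinates in $D$. Then $\omega(y,x)=|D|\ge1$ and $\omega(x,z)=0$. If $z_i=y_i$ for some $i$, decrease that $x_i$ by one. Otherwise $|D|=n/2\ge2$, and we replace $x_i$ by $z_i$ for one $i\in D$. In both cases $x\in Y_y$ and $\omega(x,z)=1$, so $z\notin M^n(Y_y)$.

## 4 Linear convolutions

**Theorem 2.** $\ (K-1)^{n-1}/n\le\nu_{\rm lin}(n,K)\le nK^{n-1}$.

**Proof.** For the upper bound we use the convolutions of [3, Theorem 6]. The function $f_y(z)=\sum_i2^{z_i-y_i}$ serves $y$, since $f_y(y)=n$ and $f_y(z)\ge n+\omega(y,z)$. Shifting $y$ by a multiple of $(1,\dots,1)$ only multiplies $f_y$ by a positive constant. So the vectors $y$ with a zero coordinate suffice.

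Now let $f=\sum g_i$ serve $y,y'\in Q^+$, and suppose that $y_i<y'_i$ and $y_j>y'_j$. Replace these two coordinates of $y$ by those of $y'$. The resulting vector $z\in Q^+$ has $\omega(y,z)=0$, so Lemma 1 gives

$$g_i(y_i)+g_j(y_j)<g_i(y'_i)+g_j(y'_j).$$

Exchanging $y$ and $y'$ gives the opposite inequality. Hence the points of $Q^+$ served by $f$ are pairwise comparable under $\le$. Their coordinate sums are distinct, so there are at most $n(K-1)$ of them. This proves the lower bound. ∎

**Remark 2.** For the Pareto set the same two bounds hold even when all convolutions are allowed. Indeed, the proof of Lemma 1 remains valid when $y\to z$ means $z\not\le y$, so the points of $Q^+$ served by any one convolution are pairwise comparable. The upper bound is supplied by the functions $\sum_i n^{z_i-y_i}$ of [2].

## 5 Sufficient number of convolutions

We build long chains from pairs of almost opposite criteria, a device going back to McGarvey [8]. A pair abstains unless a certain linear form takes equal values on the two alternatives. The next lemma limits the number of unwanted votes. It is a variant of the construction of tree codes from triangular matrices with nonvanishing minors, see Pudlák [9].

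**Lemma 2.** *For every $d\ge1$ there are integer linear forms $\varphi_{jl}$ on $\mathbf Z^d$, where $1\le j<d$ and $1\le l\le d-j$, with the following properties. The form $\varphi_{jl}$ depends only on the first $j-1$ coordinates. If the first nonzero coordinate of $v$ has index $p<d$, then at most $d-p-1$ of the forms with $j>p$ vanish at $v$.*

**Proof.** Regard all permitted coefficients as distinct indeterminates. Give them integer values so that every minor of the coefficient matrix which is a nonzero polynomial remains nonzero.

Suppose that at least $d-p$ forms with $j>p$ vanish at $v$. List them so that their first indices satisfy $j_1\le j_2\le\cdots$. Let $e$ be the least index with $j_e\le p+e$. It exists because $j_{d-p}\le d$. By minimality, $j_s\ge p+s$ for all $s\le e$, and $j_e=p+e$.

The first $e$ forms thus give $e$ homogeneous equations in $v_p,\dots,v_{p+e-1}$. All diagonal entries of this system are permitted coefficients, so its determinant is nonzero. Hence $v_p=0$, a contradiction. ∎

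**Theorem 3.** *Let $d=\lfloor\sqrt n\rfloor$. Then*

$$\nu(n,K)\le\chi(n,K)=O\big(K^{n-(d+1)/2}\big).$$

**Proof.** Put $q=\lfloor\sqrt K\rfloor$. Define an injective linear map $\Phi:\mathbf Z^d\to\mathbf Z^n$ as follows. For each form of Lemma 2 take the two coordinates

$$x_j+2q\,\varphi_{jl}(x),\qquad x_j-2q\,\varphi_{jl}(x). \tag{2}$$

Take one more coordinate equal to $x_d$. This uses $d(d-1)+1\le n$ coordinates, and the others are set to zero. Let

$$B=\{0,\dots,q-1\}^{d-1}\times\{0,\dots,q^2-1\}.$$

We claim that $\Phi(B-B)$, listed in the lexicographic order of $B-B$, is a chain. Let $x,x'\in B-B$, and let the first nonzero coordinate of $v=x'-x$ be $v_p>0$. For $j<d$ we have $|v_j|<2q$. So the pair (2) contributes $0$ to $\omega(\Phi x,\Phi x')$ if $\varphi_{jl}(v)\ne0$, and $2\operatorname{sign}v_j$ otherwise.

If $p=d$, the margin is $1$. If $p<d$, the pairs with $j<p$ contribute nothing, and those with $j=p$ contribute $2(d-p)$. By Lemma 2,

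$$\omega(\Phi x,\Phi x')\ge2(d-p)-2(d-p-1)-1=1.$$

The claim follows.

We finish with Ruzsa's covering argument [10]. Choose a maximal set $T\subseteq Q$ for which the sets $t+\Phi(B)$, $t\in T$, are disjoint. Each has $q^{d+1}$ points, and all lie in a cube of side $O(K)$. Hence $|T|=O(K^{n-(d+1)/2})$. By maximality, the sets $t+\Phi(B-B)$ cover $Q$. Their intersections with $Q$ are chains, and Theorem 1 applies. ∎

## 6 Necessary number of convolutions

We now show that a saving of order $\sqrt n$ in the exponent is the most that is possible.

**Theorem 4.** *For fixed integers $n\ge2$ and $r\ge1$, as $K\to\infty$,*

$$\ell(n,K)\le K^{\,3r-2+\frac{n}{r+1}+o(1)}.$$

The plan is to thin out a chain by a factor of about $K^{3r-2}$, so that suitable roundings of the criteria have margins at least $r+1$. An entropy inequality then bounds what remains. We need five lemmas. The first is the usual rank argument for restricted intersections, cf. [11].

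**Lemma 3.** *A chain in $Q$ with more than $R=(nK+1)^{r-1}$ elements contains $u,v$ with $\omega(u,v)\ge r$.*

**Proof.** The case $r=1$ is clear. Let $r>1$, and suppose that there is no such pair. Then the matrix with entries $\prod_{j=1}^{r-1}(\omega(y^a,y^b)-j)$ is triangular with nonzero diagonal. The matrix $(\omega(y^a,y^b))$ is a sum of $n$ matrices, each with at most $K$ distinct rows. So each of the $r-1$ factors has rank at most $nK+1$. Their entrywise product has rank at most $R$, a contradiction. ∎

For two words of equal length, let $E(x,x')$ be the set of positions in which they agree. For a vector $\sigma$, write $\sigma(F)=\sum_{i\in F}\sigma_i$.

Given $u,v\in Q$, let $h_i$ be the least nonnegative integer with $\lfloor u_i/2^{h_i}\rfloor=\lfloor v_i/2^{h_i}\rfloor$. Denote this common value by $t_i$, and put $\sigma_i=\operatorname{sign}(v_i-u_i)$. We call $(h,\sigma)$ the *type* and $t$ the *node* of the ordered pair $(u,v)$. There are $O((\ln K)^n)$ types.

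If $h_i>0$, then $u_i$ and $v_i$ lie in different halves of the dyadic interval determined by $h_i$ and $t_i$, and $\sigma_i$ specifies which lies in which.

**Lemma 4.** *Let $(u,v)$ and $(u',v')$ have the same type $(h,\sigma)$, and let their nodes be $t$ and $t'$. If $\omega(u,v')\ge1$ and $\omega(v,u')\ge1$, then*

$$\omega(t,t')\ge1+|\sigma(E(t,t'))|.$$

**Proof.** If $t_i\ne t'_i$, both $v'_i-u_i$ and $u'_i-v_i$ have the sign of $t'_i-t_i$. If $t_i=t'_i$, their signs are $\sigma_i$ and $-\sigma_i$. So the two given margins equal $\omega(t,t')\pm\sigma(E(t,t'))$. ∎

The next lemma is a weak form of Füredi's theorem on homogeneous subfamilies [12]. We include a proof of the form we need.

**Lemma 5.** *For every $s$ there is $c_s>0$ with the following property. For every nonempty finite set $V$ of words of length $s$, there are $V^*\subseteq V$ with $|V^*|\ge c_s|V|$ and a family $\mathcal J$ of subsets of $N_s$ such that:*

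*(a) $\mathcal J$ contains $N_s$ and is closed under intersection;*

*(b) $E(x,x')\in\mathcal J$ for all $x,x'\in V^*$;*

*(c) for all $x\in V^*$ and $G\in\mathcal J$ there is $x'\in V$ with $E(x,x')=G$.*

**Proof.** For a current set $V'$, initially $V$, put $\mathcal J=\{E(x,x'):x,x'\in V'\}$. A *$G$-class* consists of all words of $V'$ with given letters on $G$. Call a class *thin* if there is a word $w$ with which each member agrees somewhere outside $G$. In a thin class, at least a fraction $1/s$ of the members have a common letter in one position outside $G$.

Suppose that, for some $G\in\mathcal J$, the thin $G$-classes contain at least $2^{-s-1}|V'|$ words. Keep only such a fraction of each thin $G$-class, and discard all other words. This removes $G$ from $\mathcal J$ and leaves at least $|V'|/(s2^{s+1})$ words. After at most $2^s$ steps the process stops.

Let $V^*$ consist of the remaining words that lie in no thin $G$-class with $G\in\mathcal J$. Then $|V^*|\ge|V'|/2$, and (b) holds. For $x\in V^*$, $G\in\mathcal J$ and any word $w$, some $x'\in V'$ agrees with $x$ on $G$ and differs from $w$ everywhere outside $G$. Taking $w=x$ gives (c). Taking $w\in V'$ with $E(x,w)=G'\in\mathcal J$ gives $E(x',w)=G\cap G'$, and (a) follows. ∎

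If a family $\mathcal L_p$ of subsets of $N_n$ contains $N_n$ and is closed under intersection, let $\operatorname{cl}_pS$ denote its least member containing $S$. The point of the following lemma is that one small set $S$ works for all $p$.

**Lemma 6.** *Let $\mathcal L_0\supseteq\dots\supseteq\mathcal L_J$ be such families, and let $\sigma\in\{-1,0,1\}^n$ satisfy $\sigma(N_n)\ge r$. Then there are $S\subseteq N_n$ with $|S|\le2r-1$ and sets $F_p\in\mathcal L_p$ such that*

$$F_p\subseteq\operatorname{cl}_pS,\qquad|\sigma(F_p)|\ge r\qquad(0\le p\le J).$$

**Proof.** Expanding in the indicators of the elements of $F$, write

$$P(F):=\prod_{j=1-r}^{r-1}(\sigma(F)-j)=\sum_{S\subseteq F}c(S),$$

where $c(S)=0$ for $|S|>2r-1$. For $G\in\mathcal L_p$, let $c_p(G)$ be the sum of $c(S)$ over all $S$ with $\operatorname{cl}_pS=G$. Then

$$P(F)=\sum_{G\in\mathcal L_p,\ G\subseteq F}c_p(G)\qquad(F\in\mathcal L_p). \tag{3}$$

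Since $P(N_n)\ne0$, there is $G_J\in\mathcal L_J$ with $c_J(G_J)\ne0$.

The families are nested, so $\operatorname{cl}_p\operatorname{cl}_{p-1}S=\operatorname{cl}_pS$. Thus $c_p(G)$ is the sum of $c_{p-1}(G')$ over those $G'\in\mathcal L_{p-1}$ with $\operatorname{cl}_pG'=G$. We can therefore choose $G_{J-1},\dots,G_0$ successively, with $\operatorname{cl}_pG_{p-1}=G_p$ and $c_{p-1}(G_{p-1})\ne0$. Finally choose $S$ with $\operatorname{cl}_0S=G_0$ and $c(S)\ne0$. Then $|S|\le2r-1$, and $\operatorname{cl}_pS=G_p$ for all $p$.

Let $F_p$ be inclusion-minimal among the members of $\mathcal L_p$ contained in $G_p$ on which $c_p$ is nonzero. By (3), $P(F_p)=c_p(F_p)\ne0$. Hence $|\sigma(F_p)|\ge r$. ∎

Below, $H$ and $I$ denote entropy and mutual information, with natural logarithms. Testing a triangular pattern against the Hilbert kernel is a classical idea, see [13]. Estimate (6) is a half-plane version of Zygmund's exponential estimate for conjugate functions [14, Chapter VII].

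**Lemma 7.** *Let a random number $A$ and a random vector $Z\in\mathbf R^n$ take finitely many values. Suppose that $\omega(z,z')\ge g$ whenever $(a,z)$ and $(a',z')$ are possible values of $(A,Z)$ with $a<a'$. Then, for $0<\alpha<1/2$,*

$$2\alpha g\,H(A)\le\sum_{i=1}^nI(A;Z_i)+nC_\alpha,\qquad C_\alpha=\ln\frac{2\pi e^\alpha}{\cos\pi\alpha}.$$

**Proof.** Let $a(t)$ be a nondecreasing step function on $[0,1]$ with the distribution of $A$. The integral of $1/(t-s)$ over a product of adjacent intervals of lengths $x$ and $y$, with $s<t$, equals $(x+y)\ln(x+y)-x\ln x-y\ln y$. By telescoping,

$$\iint_{a(s)<a(t)}\frac{ds\,dt}{t-s}=H(A). \tag{4}$$

For a given $i$, put $\mu_t(k)=\Pr(Z_i=k\mid A=a(t))$ and

$$\psi_k(s)=\sum_j\mu_s(j)\operatorname{sign}(k-j),\qquad \beta_i(s,t)=\sum_k\mu_t(k)\psi_k(s).$$

The function $\beta_i$ is antisymmetric and vanishes when $a(s)=a(t)$. By assumption, $\sum_i\beta_i(s,t)\ge g$ when $a(s)<a(t)$. Hence

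$$2gH(A)\le\sum_{i=1}^n\int_0^1\!\!\int_0^1\frac{\beta_i(s,t)}{t-s}\,ds\,dt. \tag{5}$$

Fix $i$ and $\varepsilon>0$. With $\mathbf i$ denoting the imaginary unit, set

$$\Psi_k(\zeta)=\int_0^1\frac{\psi_k(s)\,ds}{\zeta+\mathbf i\varepsilon-s}.$$

This function is bounded and holomorphic on the closed upper half-plane. Since $|\psi_k|\le1$, we have $|\operatorname{Im}\Psi_k|\le\pi$ there, and $|\Psi_k(\mathbf i)|\le1$. So the bounded harmonic function $\operatorname{Re}e^{\alpha\Psi_k}$ is at least $\cos(\pi\alpha)\,e^{\alpha\operatorname{Re}\Psi_k}$, and its value at $\mathbf i$ is at most $e^\alpha$. The Poisson kernel for the point $\mathbf i$ is at least $1/(2\pi)$ on $[0,1]$. Poisson's formula therefore gives

$$\int_0^1e^{\alpha\operatorname{Re}\Psi_k(t)}\,dt\le e^{C_\alpha}. \tag{6}$$

For each possible value $k$ of $Z_i$, the function $\rho_k(t)=\mu_t(k)/\Pr(Z_i=k)$ is a probability density on $[0,1]$. By Jensen's inequality and (6),

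$$\alpha\int_0^1\rho_k\operatorname{Re}\Psi_k\,dt\le\int_0^1\rho_k\ln\rho_k\,dt+C_\alpha.$$

Multiplying by $\Pr(Z_i=k)$ and summing over $k$, we obtain

$$\alpha\int_0^1\!\!\int_0^1\beta_i(s,t)\frac{t-s}{(t-s)^2+\varepsilon^2}\,ds\,dt\le I(A;Z_i)+C_\alpha.$$

By (4), dominated convergence applies as $\varepsilon\to0$. Substitution in (5) completes the proof. ∎

**Proof of Theorem 4.** Fix an integer $J\ge1$ and a number $0<\alpha<1/2$. Constants may now depend on $n,r,J,\alpha$. Take a chain in $Q$ of length $\ell$. We may assume that $\ell>R$, where $R$ is as in Lemma 3.

*Step 1: choice of pairs.* Cut the chain into $L=\lfloor\ell/(R+1)\rfloor$ consecutive segments of length $R+1$, discarding the remainder. By Lemma 3, the segment with number $a\in\{0,\dots,L-1\}$ contains a pair with $\omega(u^a,v^a)\ge r$. Let $t^a$ be its node. Let $V$ be the set of indices whose pairs have the most frequent type $(h,\sigma)$. Then $\sigma(N_n)\ge r$.

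Put $m=\lceil K^{n/J}\rceil$. Since $L\le K^n$, each index $a$ can be written with $J$ digits $a_1,\dots,a_J$ in base $m$, the most significant first. Apply Lemma 5 to the words

$$(t^a_1,\dots,t^a_n,a_1,\dots,a_J),\qquad a\in V.$$

Identifying words with their indices, we obtain $V^*\subseteq V$ and a family $\mathcal J$. Put

$$\mathcal L_p=\{G\cap N_n:\ G\in\mathcal J,\ G\supseteq\{n+1,\dots,n+p\}\},\qquad 0\le p\le J.$$

These families satisfy the assumptions of Lemma 6. Let $S$ and $F_p$ be the sets it provides.

*Step 2: thinning.* By Lemma 5(c), for each $a\in V^*$ and $1\le p\le J$ we can choose $b(a,p)\in V$ with the same first $p$ digits as $a$ and with

$$E\big(t^a,t^{b(a,p)}\big)=F_p.$$

Classify the indices $a\in V^*$ by the values $t^a_i$, $i\in S$, and by the types of the $J$ pairs $(u^a,v^{b(a,p)})$. Let $U$ be a largest class. Since $|S|\le2r-1$ and $R=O(K^{r-1})$,

$$\ln\ell\le\ln|U|+(3r-2)\ln K+O(\ln\ln K). \tag{7}$$

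*Step 3: large margins.* Call $p\in N_J$ *good* if $\operatorname{cl}_{p-1}S=\operatorname{cl}_pS$. The closures increase with $p$, so at most $n$ values of $p$ are not good.

Fix a good $p$, and write $F=F_p$ and $b(a)=b(a,p)$. For $a\in U$, the pairs $(u^a,v^{b(a)})$ have a common type $(h',\sigma')$. Let $z^a$ be their nodes. Thus $z^a_i=\lfloor u^a_i/2^{h'_i}\rfloor$ is a function of $u^a_i$ alone.

Compare $(u^a,v^{b(a)})$ with $(v^a,u^{b(a)})$, recalling that both $a$ and $b(a)$ belong to $V$.

- If $i\in F$, then $t^a_i=t^{b(a)}_i$. In coordinate $i$, the types of the two pairs are $(h_i,\sigma_i)$ and $(h_i,-\sigma_i)$.
- If $i\notin F$, then $u^a_i,v^a_i$ lie in one dyadic interval of length $2^{h_i}$, and $u^{b(a)}_i,v^{b(a)}_i$ lie in another. In coordinate $i$, both pairs have type $(h'_i,\sigma'_i)$, with $h'_i>h_i$.

Consequently $(v^a,u^{b(a)})$ also has node $z^a$, and its type is obtained from $(h',\sigma')$ by reversing the signs on $F$. Moreover, $z^a_i=t^a_i$ and $\sigma'_i=\sigma_i$ for $i\in F$.

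Let $a,c\in U$ have the same first $p-1$ digits, and let $a_p<c_p$. By Lemma 5(b), the set $E(t^a,t^c)$ belongs to $\mathcal L_{p-1}$. It contains $S$, so it contains $\operatorname{cl}_{p-1}S=\operatorname{cl}_pS\supseteq F$. Hence $E(z^a,z^c)\supseteq F$. Put $\gamma=\sigma'(E(z^a,z^c)\setminus F)$.

Both $a$ and $b(a)$ are smaller than both $c$ and $b(c)$. So Lemma 4 applies to the pairs $(u^a,v^{b(a)})$, $(u^c,v^{b(c)})$, and also to the pairs $(v^a,u^{b(a)})$, $(v^c,u^{b(c)})$. The two applications give

$$\omega(z^a,z^c)\ge1+\max\{|\gamma+\sigma(F)|,\ |\gamma-\sigma(F)|\}\ge r+1. \tag{8}$$

*Step 4: entropy.* Let $a$ be uniformly distributed on $U$, and write $a_{<p}=(a_1,\dots,a_{p-1})$. For good $p$, condition on a value of $a_{<p}$. By (8), Lemma 7 applies with $A=a_p$, $Z=z^a$ and $g=r+1$. Averaging, and using that $z^a_i$ is a function of $u^a_i$, we get

$$2\alpha(r+1)H(a_p\mid a_{<p})\le\sum_{i=1}^nI(a_p;u^a_i\mid a_{<p})+nC_\alpha.$$

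By the chain rule, $\sum_pI(a_p;u^a_i\mid a_{<p})\le\ln K$ for each $i$. For the values of $p$ that are not good, use $H(a_p\mid a_{<p})\le\ln m$. Summing over all $p$ gives

$$\ln|U|\le\left(\frac{n}{2\alpha(r+1)}+\frac{n^2}{J}\right)\ln K+O(1).$$

Together with (7), this yields

$$\limsup_{K\to\infty}\log_K\ell(n,K)\le3r-2+\frac{n}{2\alpha(r+1)}+\frac{n^2}{J}.$$

It remains to let $J\to\infty$ and $\alpha\to1/2$. ∎

Combining this with Section 5 gives the main result.

**Theorem 5.** *For every $n\ge2$ and all $K$ sufficiently large in terms of $n$,*

$$K^{\sqrt n/2}\le\ell(n,K)\le K^{2\sqrt{3n}},\qquad K^{\,n-2\sqrt{3n}}\le\nu(n,K)\le K^{\,n-\sqrt n/2}.$$

**Proof.** For $n\ge3$, take $r=\lfloor\sqrt{n/3}\rfloor$ in Theorem 4. This gives $\ell(n,K)\le K^{2\sqrt{3n}-1}$ for large $K$. For $n=2$ the same bound is trivial. By Theorem 1,

$$\nu(n,K)\ge(K-1)^n/\ell(n,K),$$

and the lower bound on $\nu$ follows. The other two bounds follow from Theorem 3, since $(\lfloor\sqrt n\rfloor+1)/2>\sqrt n/2$ and $\ell(n,K)\ge K^n/\chi(n,K)$. ∎

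## 7 Strict majority choice

For strict winners the order of growth can be found exactly. Fix $m\ge2$. For $D\subseteq N_n$, call a set $Z\subseteq Q$ *$D$-full* if each axis with index in $D$ can be divided into $m$ intervals so that the projection of $Z$ on these coordinates meets all $m^{|D|}$ cells.

The case $d=n-1$ of the following lemma is due to Klazar and Marcus [7]. The proof adapts the block method of [6, 7] to projections.

**Lemma 8.** *Let $0\le d<n$. There is $C_d=C_d(n,m)$ such that every $Z\subseteq Q$ with $|Z|>C_dK^d$ is $D$-full for some $D$ with $|D|=d+1$.*

**Proof.** Let $g(K)$ be the greatest size of a set $Z\subseteq Q$ that is not $D$-full for any such $D$. We use induction on $d$. For $d=0$, each coordinate takes fewer than $m$ values, so $g(K)<m^n$.

Let $d\ge1$. Fix an integer $b\ge\max\{2,2C_{d-1}\}$, and first let $K>1$ be a power of $b$. Divide $Q$ into cubes of side $b$. If the set of positions of the cubes meeting $Z$ were $D$-full, then $Z$ would be $D$-full too. So at most $g(K/b)$ cubes meet $Z$.

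Call a cube *heavy* if its part of $Z$ is $D$-full for some $D$ with $|D|=d$. By induction, every other cube contains at most $C_{d-1}b^{d-1}\le b^d/2$ points of $Z$.

Label each heavy cube by one such $D$ and by the projection of its part of $Z$ on the coordinates in $D$. There are at most $2^n2^{b^d}(K/b)^d$ labels. Cubes with the same label have the same position in the coordinates of $D$. In any other coordinate $j$ they have fewer than $m$ different positions, since otherwise $Z$ would be $(D\cup\{j\})$-full. So each label occurs at most $m^n$ times. Therefore

$$g(K)\le\tfrac12b^dg(K/b)+CK^d,$$

where $C$ does not depend on $K$. As $g(1)\le1$, we obtain $g(K)\le(2C+1)K^d$ for powers of $b$. Since $g$ is nondecreasing, $C_d=(2C+1)b^d$ works for all $K$. ∎

**Theorem 6.** *For fixed $n\ge2$, the largest acyclic subset of $Q$ has $\Theta(K^{\lfloor n/2\rfloor+1})$ points, and*

$$\nu_{\rm str}(n,K)=\Theta\big(K^{\lceil n/2\rceil-1}\big).$$

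**Proof.** Put $d=\lfloor n/2\rfloor+1$ and $e=n-d=\lceil n/2\rceil-1$.

We first show that an acyclic set has $O(K^d)$ points. For $n=2$ this is trivial. For $n\ge3$, apply Lemma 8 with $m=d+1$. After renumbering the criteria, a set $Z$ with more than $C_dK^d$ points is $N_m$-full. Number the intervals on each of these axes by $0,\dots,m-1$, in increasing order. For each residue $a$ modulo $m$, choose $z^a\in Z$ whose $i$th coordinate lies in the interval with number $(a+i)\bmod m$, for all $i\in N_m$. From $z^a$ to $z^{a+1}$, at least $m-1=d>n/2$ coordinates increase. So these points form a majority cycle. By Theorem 1, it follows that $\nu_{\rm str}(n,K)=\Omega(K^e)$.

Conversely, divide $Q$ into $(2K-1)^e$ classes according to the sums

$$y_1+y_2,\quad y_3+y_4,\quad\dots,\quad y_{2e-1}+y_{2e}.$$

Within a class, the first $2e$ criteria cancel in pairs. Only one or two criteria remain, so $\omega(y,z)>0$ implies that their sum is larger at $z$ than at $y$. Hence each class is acyclic. Some class has $\Omega(K^d)$ points, and Theorem 1 gives $\nu_{\rm str}(n,K)\le(2K-1)^e$. ∎

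Example 1 and Theorems 2 and 6 settle the order of growth for three criteria.

**Corollary 1.** $\ \nu(3,K)=\Theta(K)$, *whereas* $\nu_{\rm lin}(3,K)=\Theta(K^2)$.

For general $n$, Theorem 5 determines the saving $n-\log_K\nu(n,K)$ only up to an absolute constant factor. The best coefficient of $\sqrt n$ remains open.
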